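# Unequal Wires Lower the Iteration Exponent of the Virtual Transmission Method on the Bisected Cubic Grid, but Not on the Square Grid

Claude

*Autonomous unpublished manuscript*

*Abstract*—The Virtual Transmission Method (VTM) allows every wire its own admittance and every torn node its own splitting. This paper determines what this freedom is worth for a grounded grid of unit resistors of side $N$, torn into two equal halves by uncoupled wires. We consider all choices that give nonnegative Robin parameters, without relaxation or Krylov acceleration. The best parameters that are constant along the interface halve the worst-case error, in the energy norm, in $\Theta(N^{1/4})$ iterations. For the square grid, no choice improves this order. For the cubic grid, the optimum is $\Theta((N\log N)^{1/6})$, and it is attained by an explicit sparse pattern of strong wires. The upper bound extends to mirror-symmetric cubic grids with arbitrary conductances of bounded contrast.

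## I. INTRODUCTION

VTM was proposed by Wei and Yang to solve the linear system of a circuit in parallel [1]. Its speed is governed by the admittance matrix $W$ of the virtual wires. The cheapest wires are uncoupled, so that $W$ is diagonal.

The worked example in [1] uses two wires, with admittances $0.5$ and $20000$. This contrast is introduced to stabilize a loop of amplifiers. It suggests a question about the resistor grids tested in the same paper: can very unequal wires help even when the circuit is perfectly uniform?

With uncoupled wires, VTM is an algebraic form of the Robin–Schwarz method of Lions [2]. For mesh size $h=1/N$, one optimized parameter gives the convergence factor $1-O(h^{1/2})$, which is sharp [3, 4]. Gander obtained $1-O(h^{1/4})$ with one constant on each side, and the same order with a second-order condition [3]. To our knowledge, $1/4$ is the best exponent previously proved for the stationary, unrelaxed Robin iteration on this problem.

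Variable parameters have been used to follow variable coefficients [5, 6] and to treat cross points [7]. [8] optimizes individual interface entries of an overlapping method numerically, without an asymptotic rate. A relaxation step changes the problem, and then a mesh-independent rate is available for two subdomains [9]. Our subject is what the wires alone can do.

We find the optimal order over all node-dependent nonnegative parameters. The exponent stays at $1/4$ in two dimensions. It drops to $1/6$ in three, with a logarithmic factor that cannot be removed.

Sections II and III describe the grid and its tearing. Section IV gives the energy balance. Section V states the convergence theory, and Section VI constructs the wires. Section VII illustrates the mechanism, and Section VIII concludes. The theorems are proved in the appendix.

## II. LINEAR SYSTEM OF THE GRID

Let $N$ be even and sufficiently large, and put $\lambda=\log N$. Join neighbouring points of $\mathbb Z^{d+1}$ by unit resistors, and ground all points outside $\{1,\dots,N-1\}^{d+1}$. The square grid has $d=1$ and the cubic grid has $d=2$. The interface is the middle layer $\Gamma=\{1,\dots,N-1\}^d$.

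Let $\Delta$ be the Dirichlet Laplacian of $\Gamma$, with diagonal $2d$. The interface block of the nodal matrix is $\mathbf C=\Delta+2I$. If each sub-circuit receives $\mathbf C/2$, both have the same input admittance matrix (Schur complement) $S$. Separation of variables gives

$$S=I+\frac{\Delta}{2}-\sum_{l=1}^{N/2-1}w_l(\Delta+t_l)^{-1},\qquad t_l=4\sin^2\frac{\pi l}{N},\quad w_l=\frac4N\sin^2\frac{2\pi l}{N}.\tag{1}$$

On a sine mode with $\Delta=2\cosh\theta-2$, the eigenvalue of $S$ is $\sinh\theta\coth(N\theta/2)$. Hence $\Delta^{1/2}\le S\lesssim\Delta^{1/2}$. The constants in $\lesssim$ and $\asymp$, and those called $c$ or $C$, are independent of $N$ and of the wires.

We write $|v|$, $|v|_1$, $|v|_\infty$ for the Euclidean, sum and maximum norms, and $|v|_K$ for the Euclidean norm on $K\subset\Gamma$. Put $|\nabla v|^2=v^*\Delta v$. The *energy norm* is $\|v\|=(v^*Sv)^{1/2}$. Its square is the least power dissipated in one sub-circuit with interface voltages $v$. Distances between nodes are measured in the maximum norm.

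We use the following standard estimates:

$$N^{-1}I\lesssim S\lesssim I,\qquad S_{jj}\ge1,\qquad |\nabla v|\le|Sv|\lesssim|\nabla v|\lesssim\|v\|,\tag{2}$$

$$\|S^{-1}g\|\lesssim\sqrt\lambda\,|g|_1,\qquad\text{and, if } d=2,\quad |v|_\infty\lesssim\sqrt\lambda\,|\nabla v|,\tag{3}$$

$$\sum_{i\ne j}\frac{|v_i-v_j|^2}{(i-j)^2}\lesssim\|v\|^2\qquad\text{if } d=1.\tag{4}$$

Here (2) follows from the eigenvalues and from $S\ge\Delta/\sqrt{4d}$. For (3), the sine expansion bounds the diagonal of $S^{-1}$, and that of $\Delta^{-1}$ when $d=2$, by $C\lambda$. For (4), extend $v$ oddly with period $2N$, and use Parseval's identity with $\sum_{k\ge1}k^{-2}\sin^2(k\xi/2)\lesssim|\xi|$.

## III. WIRE TEARING WITH UNEQUAL WIRES

Wire tearing permits any splitting $\mathbf C=\mathbf C_1+\mathbf C_2$ [1]. We take $\mathbf C_{1,2}=\mathbf C/2\pm G$ with $G$ diagonal, so the twins of node $j$ receive the additional conductances $G_j$ and $-G_j$ to ground. They are joined by a wire of admittance $W_j>0$, and we require $|G_j|\le W_j$.

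Put $P=W+G$ and $Q=W-G$. These are the Robin parameters of the two sides. The *admissible* pairs are exactly the diagonal matrices $P,Q\ge0$ with $P+Q>0$.

By equation (27) of [1], two iterations multiply the interface voltage error of Sub-circuit 1 by

$$M=R_PR_Q,\qquad R_P=(P+S)^{-1}(P-S)=I-2(P+S)^{-1}S.\tag{5}$$

We measure the speed by the *halving number*

$$n(P,Q)=\min\{k:\|M^k\|\le1/2\}.$$

The convergence factor of [1] is $\sqrt{\rho(M)}$, which is at most $2^{-1/(2n)}$.

## IV. PHYSICAL BACKGROUND

The two lemmas of this section hold for any symmetric positive definite (SPD) matrix $S$.

**Lemma 1**: $R_P$ and $R_Q$ are self-adjoint contractions in the energy norm. For $|z|=1$ and any vector $x$, set

$$r=(z-M)x,\quad a=(Q+S)^{-1}Sx,\quad b=(P+S)^{-1}SR_Qx,\quad h=S^{-1}Pb.$$

Then $\|a\|\le\|x\|$, and

$$2b=(1-z)x-2a+r=-(1+z)x+2S^{-1}Qa+r,\tag{6}$$

$$2h=(1+z)x-2a-r=-(1-z)x+2S^{-1}Qa-r,\tag{7}$$

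$$a^*Qa+b^*Pb\le\tfrac12\|x\|\,\|r\|.\tag{8}$$

Proof: $SR_P$ and $SR_Q$ are symmetric. Put $y=R_Qx=x-2a$. Then $2b=y-Mx$, $2h=y+Mx$ and $x-a=S^{-1}Qa$, which give (6) and (7). Expanding the squares gives

$$\|x\|^2-\|y\|^2=4a^*Qa,\qquad \|y\|^2-\|R_Py\|^2=4b^*Pb.$$

These identities prove the contraction property, and hence the bound on $a=(x-y)/2$. Their sum gives (8), since $\|Mx\|\ge\|x\|-\|r\|$. End of proof.

**Lemma 2**: Let $\kappa_0=\sup_{|z|=1}\|(z-M)^{-1}\|$. Then $\kappa_0/2\le n(P,Q)\le\lceil2\pi\kappa_0\rceil$.

Proof: The Neumann series gives $\kappa_0\le\sum_k\|M^k\|\le2n$. Conversely, let $s_k=\sin(\pi k/\ell)$ and $y_k=s_kM^kx$ for $0\le k\le\ell$, and let both vanish otherwise. Then $y_k-My_{k-1}=(s_k-s_{k-1})M^kx$. By contractivity and Parseval's identity,

$$\|M^\ell x\|^2\sum s_k^2\le\sum\|y_k\|^2\le\kappa_0^2\|x\|^2\sum(s_k-s_{k-1})^2\le\frac{\pi^2\kappa_0^2}{\ell^2}\|x\|^2\sum s_k^2.$$

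Take $\ell=\lceil2\pi\kappa_0\rceil$. End of proof.

Physically, the settling time of the torn circuit is comparable to its largest response to a periodic source. Lemma 2 is a discrete form of the resolvent bounds in [10, 11].

## V. CONVERGENCE THEORY

**Theorem 1**: For the bisected unit grid of Section II,

$$\min_{P,Q\ \mathrm{admissible}}n(P,Q)\asymp\begin{cases}N^{1/4}&\text{on the square grid},\\ (N\log N)^{1/6}&\text{on the cubic grid}.\end{cases}$$

Table I compares this with two restricted classes, which are also treated in the appendix. Its second row is the order found in [3]. The gain needs both an uneven splitting and variation along the interface.

TABLE I. ORDER OF THE SMALLEST HALVING NUMBER

| Class | Square grid | Cubic grid |
|---|---|---|
| Any diagonal $W$, with $G=0$ | $N^{1/2}$ | $N^{1/2}$ |
| Constant $W$ and $G$ | $N^{1/4}$ | $N^{1/4}$ |
| All admissible $W$ and $G$ | $N^{1/4}$ | $(N\log N)^{1/6}$ |

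## VI. PRECONDITIONING

For the cubic grid, the wires are chosen in three steps. Here $\gamma>0$ is a sufficiently small absolute constant.

Step 1. Set $\delta=(N\lambda)^{-1/6}$ and $L=\lfloor\gamma\delta^{-2}\lambda^{-1/2}\rfloor$.

Step 2. Divide $\Gamma$ into rectangular cells with between $L$ and $2L$ nodes per side. Pick any one node in each cell, and call the resulting set $K$.

Step 3. Choose any $\beta\ge1/\delta$. Set $Q=\delta I$, and set $P_j=\beta$ on $K$ and $P_j=0$ elsewhere.

Thus Sub-circuit 2 sees a constant Robin condition. Sub-circuit 1 sees a Neumann condition, except at nearly Dirichlet pins about $N^{1/3}$ nodes apart. Only diagonal entries are changed.

**Theorem 2**:

(a) On the bisected cubic unit grid, these wires give $n\lesssim(N\log N)^{1/6}$.

(b) The same wires give the same bound if the cut is moved to a parallel layer that leaves both widths at least $N/4$. The norm is then defined by the mean of the two input admittance matrices.

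(c) Let the bisected cubic grid have arbitrary conductances in $[1,\Lambda]$, mirror-symmetric about $\Gamma$. Then there is a set $K$ for which Step 3 gives $n\le C_\Lambda(N\log N)^{1/6}$, in the energy norm of this network.

## VII. EXAMPLE

This section is an illustration and is not used in the proofs. Keep only one smooth error mode and one mode concentrated at the pins. Suppose that side 2 damps only the second, while side 1 mixes them without loss:

$$R_Q=\begin{bmatrix}1&0\\0&-(1-\delta)\end{bmatrix},\qquad R_P=\begin{bmatrix}\cos\vartheta&\sin\vartheta\\\sin\vartheta&-\cos\vartheta\end{bmatrix}.$$

Then $\det M=1-\delta$ and $\operatorname{tr}M=(2-\delta)\cos\vartheta$. Both eigenvalues have modulus $\sqrt{1-\delta}$ as soon as $|\sin\vartheta|\ge\delta/(2-\delta)$.

So scattering an energy fraction of order $\delta^2$ produces a decay rate of order $\delta$. Constant parameters cannot do this, because they never mix sine modes. The square-root gain resembles that of optimal overrelaxation [12]. The strong effect of sparse absorbing spots in three dimensions is familiar from [13].

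## VIII. CONCLUSION AND FUTURE WORK

For a bisected uniform grid, constant two-sided parameters are optimal up to a constant factor in two dimensions. In three dimensions they lose a power of $N$ to an explicit pattern of unequal wires.

The lower bounds concern the halving number. Since $M$ need not be normal, they do not give a matching lower bound on its spectral radius, and that question remains open. Parameters of both signs, and tearing into many sub-circuits, are not covered. The results are asymptotic, and we have not measured the grid size at which the gain begins.

## APPENDIX

### A. Proof of Theorem 2

Let $\mathcal L$ be spanned by the eigenvectors of $S$ with eigenvalue at most $\delta^2$, and $\mathcal H$ by the others. Write $v=v_{\rm lo}+v_{\rm hi}$ accordingly. Note that $\lambda\delta^2\le1$.

**Lemma 3**: Let $S\lesssim I$ be any SPD matrix. Assume that $K$ satisfies

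$$\delta\sqrt\lambda\,\|v\|\lesssim|v|_K\lesssim\delta^{-1}\|v\|\qquad(v\in\mathcal L),\tag{9}$$

$$|v|_K\lesssim\min\{\|v\|,\sqrt\lambda\,|Sv|\}\qquad(v\in\mathcal H).\tag{10}$$

Then Step 3 gives $n\lesssim1/\delta$.

Proof: Suppose that $|z|=1$, $\|x\|=1$ and $\|r\|\le\eta^2\delta$ in Lemma 1. By Lemma 2, it suffices to reach a contradiction for a small constant $\eta$.

From (8), $|a|\le\eta$ and $|b|_K\le\eta\delta$. We have $Sx=(\delta+S)a$, and $(\delta+\sigma)^2/\sigma\lesssim1$ for $\delta^2<\sigma\lesssim1$. Therefore

$$|Sx|\lesssim\eta,\qquad\|x_{\rm hi}\|\lesssim\eta,\qquad\|a_{\rm lo}\|\le\eta\delta.$$

In particular $\|x_{\rm lo}\|\ge1/2$. The first forms of (6) and (7) give, in the energy norm,

$$2b_{\rm lo}=(1-z)x_{\rm lo}+O(\eta\delta),\qquad2h_{\rm lo}=(1+z)x_{\rm lo}+O(\eta\delta).$$

Put $X=|b_{\rm lo}|_K$ and $Y=|Sh|$. We have $X\le|b|_K+|b_{\rm hi}|_K$. Apply (10) to each term in the second form of (6), and multiply the second form of (7) by $S$. This gives

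$$X\lesssim\eta\,(|1+z|+\delta\sqrt\lambda),\qquad Y\lesssim\eta\,(|1-z|+\delta).$$

Since $Sh=Pb$ is supported on $K$, we have $|b_{\rm lo}^*Sh_{\rm lo}|=|b_{\rm lo}^*Sh|\le XY$. Hence

$$|1-z|\,|1+z|\lesssim XY+\eta\delta.$$

If $|1-z|\ge\sqrt2$, then $|1+z|\lesssim\eta X+\eta\delta$, and so $X\lesssim\eta\delta\sqrt\lambda$. But $\|b_{\rm lo}\|\gtrsim1$, so (9) gives $X\gtrsim\delta\sqrt\lambda$.

Otherwise $|1+z|\ge\sqrt2$. Then $|1-z|\lesssim\eta Y+\eta\delta$, and so $Y\lesssim\eta\delta$. But $\|h_{\rm lo}\|\gtrsim1$ and $\|h_{\rm lo}\|^2\le|h_{\rm lo}|_KY$, so (9) gives $Y\gtrsim\delta$.

Both cases are impossible for small $\eta$. End of proof.

*Part (a).* Let $\bar v$ equal the mean of $v$ on each cell. Then $|\bar v|/2\le L|\bar v|_K\le|\bar v|$, and

$$|v-\bar v|\lesssim L|Sv|,\qquad|v-\bar v|_K\lesssim\min\{\|v\|,\sqrt\lambda\,|Sv|\}.\tag{11}$$

The first bound is Poincaré's inequality. For the second, take a lattice box with sides comparable to $L$. By cosine expansion, the squared oscillation of a function is at most its Dirichlet energy times $C\log L$ in two dimensions, and times $C$ in three. Apply the former to $v$ on each cell. Apply the latter to the harmonic extension of $v$ on the disjoint boxes of depth $L$ behind the cells. Summing gives (11).

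For $v\in\mathcal L$ we have $|Sv|\le\delta^2|v|$, so $|v-\bar v|+L|v-\bar v|_K\lesssim\gamma|v|$. Fix $\gamma$ small. Then $|v|_K\asymp|v|/L\asymp\delta^2\sqrt\lambda\,|v|$. Since $\delta^{-1}\|v\|\le|v|\lesssim\sqrt N\|v\|$ and $N\lambda=\delta^{-6}$, we obtain (9).

For $v\in\mathcal H$ we have $|v|\le\min\{\delta^{-1}\|v\|,\delta^{-2}|Sv|\}$. Together with $|v|_K\le|v|/L+|v-\bar v|_K$ and (11), this gives (10). Lemma 3 applies.

*Part (b).* For widths $N_1,N_2$, the input admittances with $G=0$ have eigenvalues $\sinh\theta\coth(N_i\theta)$. Write them as $S\pm E$. Since $0\le\coth t-1\le1/t$, the Euclidean norm of $E$ is $O(1/N)$.

The mean $S$ satisfies (2) and (11), so part (a) applies to $R_PR_Q$. The actual error matrix is $R_{P+E}R_{Q-E}$.

By (11), $|v|\lesssim L(|v|_K+\|v\|)$, so $P+S\gtrsim L^{-2}I$. The same holds for $Q+S$. By (5), each factor therefore changes by $O(L^2/N)=O(\delta^2)$ in the energy norm. The power of order $2n(P,Q)\lesssim1/\delta$ then has norm at most $1/4+O(\delta)\le1/2$.

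*Part (c).* Let $S$ now be the input admittance of this network. By the Dirichlet principle, it lies between that of the unit grid and $\Lambda$ times that. It has nonpositive off-diagonal entries and nonnegative row sums, so $e^{-tS}$ contracts $|\cdot|_1$.

We use Nash's argument [14]. Splitting the sine expansion at frequency $s$ gives $|v|^2\le Cs^2|v|_1^2+s^{-1}\|v\|^2$ for all $s>0$. For a coordinate vector $e_j$, the function $\Phi(t)=|e^{-tS}e_j|^2$ thus obeys $\Phi'\le-c\Phi^{3/2}$, and so $\Phi(t)\lesssim t^{-2}$. Hence the spectral measure of $S$ at $e_j$ gives mass $O(s^2)$ to $[0,s]$.

Put $\alpha_0=\delta^4\lambda$ and

$$\zeta_j=(e_j)_{\rm lo}\oplus\delta^2S^{-1}(e_j)_{\rm hi}\oplus\sqrt{\alpha_0}\,S^{-1/2}(e_j)_{\rm hi}.$$

Integrating against the spectral measure gives $|\zeta_j|^2\lesssim\alpha_0$. Also $\sum_j\zeta_j\zeta_j^T\le2I$.

Kyng, Luh and Song proved the following [15, Theorem 1.4]. For independent, finitely supported random variables $\xi_j$, some outcome satisfies

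$$\Big|\sum(\xi_j-\mathbb E\xi_j)\zeta_j\zeta_j^T\Big|\le4\,\Big|\sum\operatorname{Var}(\xi_j)(\zeta_j\zeta_j^T)^2\Big|^{1/2}$$

in the Euclidean operator norm. Take Bernoulli variables of mean $\alpha=C_1\alpha_0$, and let $K=\{j:\xi_j=1\}$. For a large constant $C_1$, the right side is at most $\alpha/2$.

The first diagonal block gives $|v|_K^2\asymp\alpha_0|v|^2$ on $\mathcal L$, which implies (9) as before. The other two blocks give (10). Lemma 3 applies. End of proof.

### B. Lower Bound in Theorem 1

Put $H=PQ(P+Q)^{-1}$, $\chi_j=P_j/(P_j+Q_j)$ and $\Gamma_0=\Gamma\cap[N/4,3N/4]^d$. All vectors are now real. We first read off what a small halving number requires at $z=1$ and $z=-1$.

**Lemma 4**: Assume $2n(P,Q)\le\kappa$. Then

$$P_j+Q_j\ge\frac1{2\kappa},\qquad\sum_{j\in\Gamma_0}H_j\lesssim\kappa N^{d-1}.\tag{12}$$

For the lowest sine mode $r_j=\prod_{i=1}^d\sin(\pi j_i/N)$, there is a vector $a$ with

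$$2a_j=r_j\chi_j+O(\kappa/N),\qquad\|a\|^2\lesssim\kappa^2N^{d-1}.\tag{13}$$

For every $v$, and every $f$ supported where $Q_j>0$,

$$\|v\|^2\le4\kappa\,(v^TPv+f^TQ^{-1}f)+8\kappa^2\|v-S^{-1}f\|^2.\tag{14}$$

The last statement also holds with $P$ and $Q$ exchanged.

Proof: For any $r$, apply Lemma 1 with $z=1$ and $x=(I-M)^{-1}r$. By Lemma 2, $\|a\|\le\|x\|\le\kappa\|r\|$. Eliminating $b$ from (6) and (7) gives $2a=(P+Q)^{-1}(P+S)r$. Since $Sx=(Q+S)a$,

$$r^THr+\|r\|^2+(Sr)^T(P+Q)^{-1}Sr=2r^TSx\le2\kappa\|r\|^2.$$

Taking $r=e_j$ gives $P_j+Q_j\ge S_{jj}/(2\kappa)$. The lowest sine mode has eigenvalue $O(1/N)$, has $\|r\|^2\lesssim N^{d-1}$, and is at least $1/2$ on $\Gamma_0$. This gives the rest of (12), and (13).

Next take $z=-1$ and $r=v$. Then (7) reads $Sv=-2Pb-2Sa$, so

$$\|v\|^2=-2v^TPb-2f^Ta-2(Sv-f)^Ta.$$

Here $\|a\|\le\kappa\|v\|$, and $a^TQa+b^TPb\le\kappa\|v\|^2/2$ by (8). The Cauchy–Schwarz inequality gives (14). Exchanging $P$ and $Q$ replaces $M$ by its adjoint, which leaves $n$ unchanged. End of proof.

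The next two lemmas supply localized test voltages.

**Lemma 5**: Let $k\ge0$ and $\varrho\ge k+2$ be integers. If $g$ vanishes at all nodes at distance less than $\varrho$ from $j$, then, with $0^0=1$,

$$|(S\Delta^kg)_j|\lesssim\varrho^{-1}(3k/\varrho)^{2k}|g|_\infty.$$

In particular,

$$\sum_{i:\ \operatorname{dist}(i,j)\ge\varrho}|S_{ij}|\lesssim1/\varrho.\tag{15}$$

Proof: Polynomials in $\Delta$ of degree at most $k+1$, applied to $g$, vanish at $j$. So (1) gives

$$(S\Delta^kg)_j=-\sum_lw_l(-t_l)^k\big((\Delta+t_l)^{-1}g\big)_j.$$

For $0<t\le4$, the maximum principle gives $|(\Delta+t)^{-1}g|_\infty\le|g|_\infty/t$. Define $\tau>0$ by $2\cosh\tau=2+t$, so that $\tau\ge\sqrt t/2$. On the full lattice, $\Delta+t$ annihilates $\sum_{i=1}^d\cosh\tau(x_i-j_i)$. Comparison with this function within distance $\varrho$ of $j$ gives

$$|((\Delta+t)^{-1}g)_j|\lesssim t^{-1}e^{-\varrho\sqrt t/2}|g|_\infty.$$

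Now use $w_l\le4t_l/N$ and $t^ke^{-\varrho\sqrt t/4}\le(3k/\varrho)^{2k}$. Finally, $\sqrt{t_l}\ge4l/N$ gives $\sum_le^{-\varrho\sqrt{t_l}/4}\le N/\varrho$. End of proof.

Set

$$m=\begin{cases}\lceil N^{1/2}\rceil&d=1,\\\lceil(N\lambda)^{1/3}\rceil&d=2,\end{cases}\qquad J=\lceil10\lambda\rceil,\qquad R=C_0Jm,$$

where $C_0\ge20$ is a large even integer. For a centre $y\in\Gamma\cap[3N/8,5N/8]^d$, let $B\subset\Gamma_0$ be the set of nodes within distance $R$ of $y$.

**Lemma 6**: There is a space $V$ of vectors supported within distance $R/2$ of $y$, depending on $y$ only by translation. Its dimension is $J$ if $d=1$, and $1$ if $d=2$. Every $u\in V$ with $|u|=1$ satisfies

$$\|u\|^2\asymp m^{-1},\quad|\nabla u|\lesssim m^{-1},\quad|\Delta u|\lesssim m^{-2},\quad|1_{\Gamma\setminus B}Su|_1\lesssim N^{-8}.\tag{16}$$

Proof: Convolve $6J+1$ copies of the uniform probability on $\{-m,\dots,m\}^d$, and centre the result $\varphi$ at $y$. Let $V$ consist of the vectors $\Delta^Jg$ with $g=p(m^2\Delta)\varphi$. The polynomial $p$ has degree less than $J$ if $d=1$, and is constant if $d=2$.

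Normalize the absolute values of the coefficients of $p$ to have sum $1$, and put $\nu(s)=m^{d/2}|(m^2\Delta)^sg|$. For integers $k\le3J$, the vector $\Delta^k\varphi$ is supported within distance $10Jm$ of $y$. So its norm may be computed by the Fourier transform on $\mathbb Z^d$.

The symbols of $\Delta$ and of the uniform probability are

$$\mu=4\sum_i\sin^2\frac{\xi_i}2,\qquad\phi=\prod_i\frac{\sin((2m+1)\xi_i/2)}{(2m+1)\sin(\xi_i/2)}.$$

They satisfy $|\phi|\le1$ and $m^2\mu\phi^2\le2$. Keeping one factor $\phi$ in Plancherel's identity gives $\nu(0),\nu(2J)\le8^J$.

We also have $\nu(J)\ge c^J$. Indeed, where all $\xi_i\in[1/(2m),1/m]$, both $\phi$ and $m^2\mu$ are bounded below by positive constants. This settles $d=2$. For $d=1$, the variable $t=m^2\mu$ covers $[1/4,3/4]$, with $dt\le2m\,d\xi$. Moreover $\int_{1/4}^{3/4}p^2\ge c^J$, because the first $J$ orthonormal Legendre polynomials of this interval have coefficients at most $C^J$. The bound on $\nu(J)$ also gives the dimension of $V$.

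By the spectral theorem, $\nu$ is log-convex. For $0<s\le1$,

$$(\nu(J)/\nu(0))^{s/J}\le\nu(J+s)/\nu(J)\le(\nu(2J)/\nu(J))^{s/J}.$$

Hence $u=\Delta^Jg/|\Delta^Jg|$ satisfies $|\Delta^su|\asymp m^{-2s}$. This proves the first three estimates.

For $j\notin B$, Lemma 5 with $\varrho=R/2$ gives $|(Su)_j|\lesssim(6J/R)^{2J}(8m^2/c)^J$. This is at most $e^{-J}\le N^{-10}$ when $C_0$ is large. End of proof.

We now prove the lower bound. Suppose that $2n(P,Q)\le\kappa:=\varepsilon\sqrt m$, where $\varepsilon\le1$ is a small constant. All implied constants below are independent of $\varepsilon$.

Call a node *P-open* if $\chi_j\le1/4$, *Q-open* if $\chi_j\ge3/4$, and *mixed* otherwise. The first two are the *pure types*. By (12), a P-open node has

$$P_j\le\tfrac43H_j,\qquad Q_j\ge3/(8\kappa).\tag{17}$$

A *defect* is a node of $\Gamma_0$ that is mixed or has a neighbour in $\Gamma_0$ of the opposite pure type. A connected subset of $\Gamma_0$ without defects has a single pure type.

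By (13), nodes $i,j\in\Gamma_0$ of opposite pure types at distance at most $\sqrt N$ satisfy

$$|a_i-a_j|\ge1/10.\tag{18}$$

Mixed nodes have $H_j\gtrsim1/\kappa$. So (12), (13) and $|\nabla a|\lesssim\|a\|$ show that there are $O(\kappa^2N^{d-1})$ defects. Let $D$ be the number of defects in $B$.

We will choose $y$ and find $v,f$, supported on nodes of $B$ of one pure type, such that

$$\|v\|^2\gtrsim\frac1m,\quad v^THv\lesssim\frac\kappa N,\quad|f|\lesssim\frac1m,\quad\|v-S^{-1}f\|=o\Big(\frac1m\Big).\tag{19}$$

By the symmetry in Lemma 4, we may call that type P-open. Then (14), (17) and $m^2\lesssim N$ give

$$\frac1m\lesssim\frac{\kappa^2}N+\frac{\kappa^2}{m^2}\lesssim\frac{\varepsilon^2}m.$$

This is false for small $\varepsilon$. Hence $n\gtrsim\sqrt m$, which is the claimed bound. It remains to establish (19).

*The square grid.* Average over the centres $y$, using (4), (12) and (13). By Markov's inequality, some centre satisfies all of

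$$D\lesssim\varepsilon^2J,\qquad\sum_{j\in B}H_j\lesssim\frac{R\kappa}N,\qquad\sum_{i\ne j\in B}\frac{(a_i-a_j)^2}{(i-j)^2}\lesssim\varepsilon^2J.\tag{20}$$

Take $\varepsilon$ so small that $D\le J/2$. The defects cut $B$ into at most $D+1$ runs, each of one pure type. The longest has at least $m$ nodes. Say that it is P-open.

No Q-open run has more than $m^{1/8}$ nodes. Otherwise, for each power of two $T\in[4J,m^{1/8}]$, slide a window of $T$ nodes from the longest run into that run. At some position it contains exactly $T/2$ P-open nodes, and hence at least $T/4$ Q-open nodes. By (18),

$$T^{-2}\sum_{i,j\in B,\ |i-j|\le T}(a_i-a_j)^2\gtrsim1.$$

There are at least $cJ$ such $T$, and $\sum_{T\ge|i-j|}T^{-2}\lesssim(i-j)^{-2}$. Summing contradicts (20) for small $\varepsilon$.

Let $F$ be the set of nodes of $B$ that are not P-open. It has $O(Jm^{1/8})$ nodes, each within distance $m^{1/8}$ of a defect in $B$.

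Apply $|w|_\infty^2\le2|w||\nabla w|$ to a unit vector $u\in V$, to its difference sequence, and to $Su$. By (16),

$$|u|_\infty\lesssim m^{-1/2},\qquad|\nabla u|_\infty+|Su|_\infty\lesssim m^{-3/2}.$$

The vectors of $V$ that vanish at all defects in $B$ form a subspace of dimension at least $J/2$. For an orthonormal basis $u^{(l)}$ of it, the first bound gives $\sum_l(u^{(l)}_j)^2\lesssim1/m$ at every node. So by (20), one basis vector $u$ has $u^THu\lesssim R\kappa/(NmJ)\lesssim\kappa/N$.

Set $v=1_{B\setminus F}u$ and $f=1_{B\setminus F}Su$. On $F$ we have $|u_j|\lesssim m^{1/8-3/2}$, so $\|u-v\|=o(1/m)$. Also $|Su-f|_1\lesssim Jm^{1/8-3/2}+N^{-8}$. With (2), (3) and (16), this proves (19).

*The cubic grid.* Define a cutoff $\psi_0$ on $\mathbb Z^2$. It is $0$ up to distance $2m^{1/8}$ from the origin, $1$ beyond distance $m^{1/4}$, and linear in the logarithm of the distance in between. Its Dirichlet energy is $O(1/\lambda)$.

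Let $\psi$ be the minimum of the translates of $\psi_0$ to all defects, with $\psi=1$ if there are none. Put $\omega_i=\sum_{j\sim i}(\psi_i-\psi_j)^2$. The energy of a minimum is at most the sum of the energies, so $\sum_i\omega_i\lesssim\kappa^2N/\lambda$.

Let $u\in V$ be a unit vector, and note that $\kappa^2/N\lesssim\lambda/m^2$. Averaging over $y$ gives a centre with

$$u^THu\lesssim\kappa/N,\qquad\sum_i\omega_iu_i^2\lesssim m^{-2},\qquad D\lesssim R^2\kappa^2/N\lesssim\lambda^3.$$

At most $D$ rows and $D$ columns of $B$ contain a defect. The union of the other rows and columns is connected, so it has one pure type, say P-open. Thus the set $F$ of nodes of $B$ that are not P-open has at most $D^2$ elements.

Each node of $F$ is within distance $D$ of a defect. Indeed, its row meets a defect-free column within $D$ steps, and the segment up to that column is not of one pure type. Hence $\psi$ vanishes within distance $m^{1/8}$ of $F$.

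Set $v=\psi u$ and $f=1_{B\setminus F}Sv$. Both are supported on P-open nodes. We have $v^THv\lesssim\kappa/N$, and

$$|f|^2\lesssim|\nabla v|^2\lesssim|\nabla u|^2+\sum_i\omega_iu_i^2\lesssim m^{-2}.$$

By (3), $|u|_\infty\lesssim\sqrt\lambda/m$. The vector $u-v$ is supported on $O(Dm^{1/2})$ nodes. So $\|u-v\|^2\lesssim D\lambda m^{-3/2}=o(1/m)$, and therefore $\|v\|^2\gtrsim1/m$. Also $|u-v|_1\lesssim D\sqrt\lambda\,m^{-1/2}$.

Finally,

$$Sv-f=1_FSv+1_{\Gamma\setminus B}Su-1_{\Gamma\setminus B}S(u-v).$$

Apply (15) to the first and third terms, and (16) to the second:

$$|Sv-f|_1\lesssim D^2\sqrt\lambda\,m^{-9/8}+N^{-8}+D\sqrt\lambda\,m^{-3/2}.$$

By (3), $\|v-S^{-1}f\|=o(1/m)$. This proves (19). End of proof.

### C. Completion of Theorem 1 and Table I

For $P=pI$ and $Q=qI$, the matrix $M$ is self-adjoint. Its eigenvalues are

$$\frac{(p-\sigma)(q-\sigma)}{(p+\sigma)(q+\sigma)},$$

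where $\sigma$ runs over the spectrum of $S$. This spectrum extends from order $1/N$ to order $1$, and consecutive eigenvalues have bounded ratio.

As in [3], take $p=N^{-3/4}$ and $q=N^{-1/4}$. Every $\sigma$ is within a factor $O(N^{1/4})$ of one of them, so $n\lesssim N^{1/4}$. With Theorem 2(a) and Part B, this completes Theorem 1.

For any $p,q\ge0$, some $\sigma$ differs from both by a factor at least $cN^{1/4}$. So $n\gtrsim N^{1/4}$, which gives the second row of Table I.

If $G=0$, then $P=Q=W$ and $H=W/2$. Now (12) forces $n\gtrsim N^{1/2}$, and $W=N^{-1/2}I$ attains this order. This gives the first row. End of proof.
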